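# The Error of Differentially Private Principal Component Analysis Near Minimum Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le, Nguyen, Ene and Nguyen gave a row-private algorithm for rank-$k$ PCA whose error improves with the coherence $\|U\|_\infty$ of the input $A=U\Sigma V^\top\in\mathbb R^{n\times d}$. They proved a matching lower bound on matrices with $\|U\|_\infty^2\le 4/n$. The smallest possible value is $1/n$, and we determine what happens near it. Consider inputs with $\|U\|_\infty^2\le(1+\eta)/n$, $\sigma_{k+1}^2\le r\sigma_k^2$ and condition number $O(r^{-1/2})$, where $\eta\le1$ and $k\le d/2$. Let $\tau=1/(\epsilon(1-r)n)$. For $0<\delta\ll\epsilon\le1$ and $n\ge\widetilde\Omega(d^4/(\epsilon(1-r)))$, the optimal squared subspace error is
$$dk\cdot\min\{rd\tau^2,\ \eta\tau,\ r\eta^2\},$$
up to logarithmic factors and a constant-factor adjustment of $n$. The known bound is therefore optimal outside a narrow window, inside which the error falls to zero. For well-conditioned inputs that satisfy the earlier gap condition, a polynomial-time algorithm comes within a factor $\widetilde O(k^2)$ of this rate, up to an additive $n^{-10}$. For $k\ge2$, no such collapse occurs when coherence is measured by leverage scores.

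## 1 Introduction

Let $A=U\Sigma V^\top\in\mathbb R^{n\times d}$ have rows of length at most one, each belonging to one individual. Private PCA asks for a matrix $\widehat X\in\mathbb R^{d\times k}$ with orthonormal columns that approximates the span of the top $k$ right singular vectors $V_k$. The output must be $(\epsilon,\delta)$-differentially private under replacement of a row. We call $\|(I-\widehat X\widehat X^\top)V_k\|_2^2$ the *error*.

Write $\Delta_k=\sigma_k^2-\sigma_{k+1}^2$ and $\|U\|_\infty=\max_{i,j}|U_{ij}|$. Dwork et al. (2014) obtain error $\widetilde O(d/(\epsilon\Delta_k)^2)$. Building on the rank-one algorithm of Nguyen et al. (2026), Le et al. (2026) obtain
$$\Big(\frac{\beta\delta\epsilon}{n}\Big)^2+\widetilde O\Big(\frac{dk\sigma_k^2\|U\|_\infty^2+1}{\epsilon^2\Delta_k^2}\Big)\tag{1}$$
with probability $1-\beta$, provided that
$$\Delta_k\ge\widetilde\Omega\Big(\frac{\sqrt d}{\epsilon}+\Big(\frac{\sigma_k\sqrt k}{\epsilon}\Big)^{2/3}+\Big(\frac{k\sigma_k^2\|U\|_\infty}{\epsilon}\Big)^{2/3}\Big).\tag{2}$$
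They also show that (1) is tight on a family with $\|U\|_\infty^2\le4/n$.

Every matrix has $\|U\|_\infty^2\ge1/n$, and (1) changes by at most a factor of four between these two values. This suggests that coherence has nothing more to offer. We show that the optimal error falls all the way to zero in this range. At $\|U\|_\infty^2=1/n$ and for large enough $n$, the principal subspace can be released exactly, even though it can be any subspace and $\sigma_{k+1}/\sigma_k$ can be close to one. We find where (1) stops being optimal and what replaces it.

### 1.1 Our contributions

Throughout, $1\le k\le d/2$, $r\in(0,1)$, $\eta\in[0,1]$, $\chi\in[1,\infty]$ and $\epsilon\in(0,1]$. Let $\mathcal C(r,\chi,\eta)$ be the set of rank-$d$ matrices in $\mathbb R^{n\times d}$, with rows of length at most one, that have a thin SVD satisfying
$$\sigma_{k+1}^2\le r\sigma_k^2,\qquad \sigma_1/\sigma_d\le\chi/\sqrt r,\qquad n\|U\|_\infty^2\le1+\eta .$$
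Thus $\chi=1$ means that the spectrum has exactly two levels, and $\chi=\infty$ allows any condition number. Put
$$\kappa=1-r,\qquad\tau=\frac1{\epsilon\kappa n},\qquad\Psi=dk\min\{rd\tau^2,\ \eta\tau,\ r\eta^2\}.$$
The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

**Theorem 1 (Lower bound).** *Let $\eta>0$, $\delta\le c\epsilon$ and $\bar n\ge Cd^{3/2}k^2/(\epsilon\kappa)$. There is an $n\in[\bar n,3\bar n]$ with the following property. Every $(\epsilon,\delta)$-private algorithm has, on some $A\in\mathcal C(r,1,\eta)$ and with probability at least $c$, error at least*
$$c\,dk\min\{rd\tau^2,\ \eta\tau,\ r\eta^2/\log d\}.$$

Some choice of $n$ is unavoidable. For example, the class is empty when $n$ is odd and $\eta$ is small enough.

**Theorem 2 (Upper bound).** *Let $\delta,\beta\in(0,1)$, $\ell=\log(2/(\delta\beta))$ and $n\ge Cd^2(d^2+\ell)/(\epsilon\kappa)$. There is an algorithm, given $r,\chi,\eta$, that is $(\epsilon,\delta)$-private on all inputs and has error*
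$$\widetilde O\big(dk\min\{rd\tau^2,\ \chi\eta\tau,\ r\eta^2\}\big)$$
*with probability $1-\beta$ on every $A\in\mathcal C(r,\chi,\eta)$. For $\eta=0$ the error is exactly zero, and $n\ge Cd^2\ell/(\epsilon\kappa)$ suffices.*

This algorithm is not computationally efficient. The next one is, and it does not need to know $\eta$.

**Theorem 3 (Polynomial time).** *Fix $c_0>0$, and let $\delta,\beta\in(0,1)$. There is a polynomial-time $(\epsilon,\delta)$-private algorithm, given $r$, with the following guarantee. Suppose that $n\|U\|_\infty^2\le1+\eta$, $\sigma_{k+1}^2=r\sigma_k^2$, every $\sigma_j^2$ lies in $[c_0n/d,\ n/(c_0d)]$, and (2) holds. If $k\ge2$, suppose also that $n\ge\widetilde\Omega(dk^{3/2}/(\epsilon\kappa)+d^2/\epsilon)$. Then the error is at most $\widetilde O(k^2\Psi)+n^{-10}$ with probability $1-\beta$.*

Coherence is often measured instead by the largest leverage score $\max_i\|e_i^\top U_k\|_2^2$, whose minimum is $k/n$. That measure behaves differently.

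**Theorem 4 (No collapse for leverage scores).** *Let $k\ge2$, $\delta\le c\epsilon$ and $n\ge Cdk/(\epsilon\kappa)$. There is a family of inputs with $\sigma_{k+1}^2=r\sigma_k^2$, $\sigma_1/\sigma_d\le2/\sqrt r$ and $\|e_i^\top U_k\|_2^2=k/n$ for every $i$, such that every $(\epsilon,\delta)$-private algorithm has error at least $c\,rd^2k\tau^2$ with probability at least $c$ on some member.*

**Table 1.** Error when $r=\Omega(1)$, $\chi=O(1)$, the rows have length $\Theta(1)$, and $n$ is as in Theorems 1 and 2. Logarithmic factors are omitted.

| $\eta$ | Upper bound (1) | Optimal error |
|---|---|---|
| $d\tau\le\eta\le1$ | $d^2k\tau^2$ | $d^2k\tau^2$ |
| $\tau\le\eta\le d\tau$ | $d^2k\tau^2$ | $dk\eta\tau$ |
| $0<\eta\le\tau$ | $d^2k\tau^2$ | $dk\eta^2$ |
| $\eta=0$ | $d^2k\tau^2$ | $0$ |

### 1.2 Comparison with prior works

**Comparison with Le et al. (2026).** Their lower bound matches (1) when $\sigma_{k+1}^2/\sigma_k^2=r=\Omega(k/d)$ and $\sigma_{k+1}^2=\Theta(n/d)$. In that setting (1) is $\widetilde O(rd^2k\tau^2)$, the first term of $\Psi$. Their hard instances are shown to satisfy $n\|U\|_\infty^2\le2$ for $k=1$ and $n\|U\|_\infty^2\le4$ in general. In the range of Theorems 1 and 2, their rate is optimal precisely down to
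$$n\|U\|_\infty^2=1+\widetilde\Theta\big(\max\{rd,\sqrt d\}\,\tau\big).$$
Below this value it can be improved by an unbounded factor, and the additive term $1/(\epsilon\Delta_k)^2$ eventually disappears as well. The window is narrow. It contains rotated two-level orthogonal designs, but not typical Gaussian data.

**Comparison with leverage-based coherence.** In a different privacy model, d'Orsi and Novikov (2025) replace entrywise coherence by the leverage-based notion of Candès and Recht (2009). Matrices with $\eta=0$ have all top-$k$ leverage scores equal to $k/n$, as do the matrices of Theorem 4. The first class admits zero error, while the second requires the full rate. Under row privacy, entrywise coherence thus carries information that these leverage scores do not.

**Comparison with exact subspace recovery.** Singhal and Steinke (2021) release a subspace exactly when almost all rows lie in it. Tsfadia (2024) gives guarantees that improve as $\sigma_{k+1}/\sigma_k\to0$. In Theorem 2, no row needs to be near the subspace.

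### 1.3 Our approach and techniques

**Integrality.** If $\eta=0$, then $\sqrt nU$ is a sign matrix and $nU_kU_k^\top$ has integer entries. Replacing a few rows changes the entries indexed by the remaining rows by less than one. If the new matrix also has $\eta=0$, these entries do not change at all, and this forces the two principal subspaces to agree. The argument uses only Gram matrices, so it applies when singular values repeat.

**The intermediate rate.** For small $\eta>0$, the same argument confines the possible motions of the subspace to polytopes with $2n$ vertices and radius proportional to $\eta$. Gaussian noise has little correlation with such polytopes. This gives the term $\eta\tau$, much as in the projection mechanism of Nikolov et al. (2013). Our polytopes depend on the private rows, so we use them only inside a private selection step.

**Hard instances.** As in Le et al. (2026), a bit string determines the direction in which one singular vector tilts. The new difficulty is to keep all $d$ left singular vectors nearly flat. We start from a Hadamard design in which a tilt strongly disturbs few rows, and we shorten those rows beforehand. The slack $\eta$ limits how many bits can be encoded. We also keep both eigenvalues exactly repeated, since splitting them would force a singular basis that is not flat.

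## 2 Preliminaries

**Notation.** We write $P(A)=V_kV_k^\top$. The error of $\widehat X$ equals $\|\widehat X\widehat X^\top-P(A)\|_2^2$. The number of rows in which $A$ and $B$ differ is $d_H(A,B)$. For $x\in\mathbb R^d$, the first $k$ coordinates form $x^+$ and the rest form $x^-$. The convex hull of the vectors $\pm x_i$ is $\operatorname{absconv}\{x_i\}$. The notation $\widetilde O,\widetilde\Omega$ hides polylogarithmic factors in $n,d,1/\epsilon,1/\delta,1/\beta$, but not in $1/\eta$.

**Nearly flat matrices.** Let $F=\sqrt nU$ with $\|F\|_\infty^2\le1+\eta$. Write $F=H+S$, where $H\in\{\pm1\}^{n\times d}$ holds the signs of $F$. The rows of these matrices are $f_i,h_i,s_i$. We have $\|f_i\|^2\le2d$ and $\|f_i^+\|^2\le2k$.

In each column, the numbers $F_{ij}^2-1$ have mean zero and are at most $\eta$. Since $|S_{ij}|\le|F_{ij}^2-1|$,
$$\frac1n\sum_i|S_{ij}|\le2\eta\qquad\text{for every }j.\tag{3}$$
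Expanding the inner product gives, for either block,
$$|\langle f_i^\pm,f_j^\pm\rangle-\langle h_i^\pm,h_j^\pm\rangle|\le\|s_i^\pm\|_1+\sqrt2\,\|s_j^\pm\|_1.\tag{4}$$

**Differential privacy.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(A)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal O]+\delta$ for all events $\mathcal O$ and all inputs with $d_H(A,A')\le1$. We use the Laplace and Gaussian mechanisms, basic composition and group privacy in their standard forms.

## 3 Our Algorithms

Write $\mathcal C=\mathcal C(r,\chi,\eta)$, which we may assume is nonempty, and let $t=\lceil C(d^2+\ell)/\epsilon\rceil$. For any input $A$, define
$$D(A)=\min_{B\in\mathcal C}d_H(A,B),\qquad D_i(A)=\min\{d_H(A,B):B\in\mathcal C,\ b_i=a_i\},$$
with $\min\emptyset=\infty$. Let $w_i(A)$ be $2-D_i(A)/t$ truncated to $[0,1]$, and put $M(A)=\sum_iw_i(A)a_ia_i^\top$.

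Let $P,P'$ be rank-$k$ projectors with $\|P-P'\|_2=\sin\phi$. A *principal pair* consists of unit vectors $b\in\operatorname{range}P$ and $b'\in\operatorname{range}P'$ with $Pb'=(\cos\phi)b$ and $P'b=(\cos\phi)b'$. Such a pair always exists.

Fix $Y\in\mathbb R^{d\times d}$ and $\alpha\ge0$. A matrix $B\in\mathcal C$ *passes* if
$$\langle b'b'^\top-bb^\top,\ Y-P(B)\rangle<\sin^2\phi\tag{5}$$
for every $B'\in\mathcal C$ with $d_H(B,B')\le t$ and $\sin\phi=\|P(B)-P(B')\|_2>\alpha$, and every principal pair for $P(B),P(B')$. Let $\mathcal C_Y$ be the set of matrices that pass. These definitions are semialgebraic, so all the sets involved are measurable.

**Algorithm 1.**

1. If $D(A)+\operatorname{Lap}(3/\epsilon)\ge t/2$, return a fixed subspace.
2. Let $Y$ be the top-$k$ eigenprojector of $M(A)$ plus $\varsigma G$, where $G\sim\mathcal N(0,1)^{d\times d}$ and $\varsigma=C\tau\sqrt{rdk\ell}$.
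3. Apply the selection procedure of Lemma 5 to the map $B\mapsto P(B)$ on $\mathcal C_Y$, with the spectral norm, budget $(\epsilon/3,\delta/3)$ and the radius $\alpha$ of Appendix B.2.
4. Return a basis of the rank-$k$ projector nearest to the selected matrix, or a fixed subspace if selection fails.

**Algorithm 2.**

1. Run the algorithm of Le et al. (2026), and use its output to predict the entries of $nU_kU_k^\top$.
2. Round the predictions to integers, without releasing them.
3. Fit a bilinear form to these integers under absolute loss, by a private proximal point method.
4. Return the top-$k$ eigenspace of the fit if it is close to the first estimate, and the first estimate otherwise.

Appendix B proves Theorem 2. Appendix C specifies Algorithm 2 and proves Theorem 3. Appendix D proves Theorems 1 and 4. We do not know whether the factor $\chi$ and the requirement $n\gtrsim d^4$ in Theorem 2, or the factor $k^2$ in Theorem 3, can be removed.

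## 4 Related work

**Lower bounds.** Hardt and Roth (2013) prove coherence-dependent lower bounds under entry-level privacy. Their range also starts at twice the minimum coherence. Rates for random data are studied by Cai et al. (2024), Düngler and Sanyal (2026), and Feldman et al. (2026). Their hard instances are Gaussian, so $n\|U\|_\infty^2$ is typically of order $\log n$.

**Techniques.** Step 1 of Algorithm 1 is propose-test-release (Dwork and Lei, 2009). The weights are in the spirit of Tsfadia et al. (2022) and Brown et al. (2023). The pairwise tests follow the Le Cam–Birgé method (Birgé, 2006). Lemma 5 is a form of the known reduction from privacy to robustness (Asi et al., 2023; Hopkins et al., 2023). Algorithm 2 uses the localization of Feldman et al. (2020) and the sign symmetry of Hardt and Roth (2013). Fitting to rounded predictions is an old idea in blind equalization (Sato, 1975).

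## 5 AI use statement

This manuscript, including its proofs, was produced by an AI system. It has not been independently refereed.

## References

- H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML 2023.
- R. Bhatia. *Positive Definite Matrices.* Princeton, 2007.
- L. Birgé. Model selection via testing. Ann. Inst. H. Poincaré Probab. Statist., 2006.
- G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- T. Cai, D. Xia, M. Zha. Optimal differentially private PCA and estimation for spiked covariance matrices. arXiv:2401.03820, 2024.
- E. Candès, B. Recht. Exact matrix completion via convex optimization. Found. Comput. Math., 2009.
- T. d'Orsi, G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679, 2025.
- J. Düngler, A. Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419, 2026.
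- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. STOC 2014.
- V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
- V. Feldman, X. Lyu, K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.
- M. Hardt, A. Roth. Beyond worst-case analysis in private singular vector computation. STOC 2013.
- S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
- D. V. Le, T. D. Nguyen, A. Ene, H. L. Nguyen. Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence. arXiv:2610.36691, 2026.
- T. D. Nguyen, A. Ene, H. L. Nguyen. Adaptive power iteration method for differentially private PCA. arXiv:2602.11454, 2026.
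- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- Y. Sato. A method of self-recovering equalization for multilevel amplitude-modulation systems. IEEE Trans. Commun., 1975.
- V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS 2021.
- E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465, 2024.
- E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore. ICML 2022.
- R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

## A Main Tools

**Gaussian bounds.** Let $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$ denote Gaussian width. If $\|x_i\|\le R$ for $i\le n$, then $w(\operatorname{absconv}\{x_i\})\le R\sqrt{2\log(2n)}$. For symmetric subsets $S_1,S_2$ of the unit ball, Chevet's inequality and Gaussian concentration give
$$\sup_{a\in S_2,\,b\in S_1}|a^\top Gb|=O\big(w(S_1)+w(S_2)+\sqrt{\log(2/\beta)}\big)\tag{6}$$
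with probability $1-\beta$ (Vershynin, 2018, Section 8.7).

**Private selection.**

**Lemma 5.** *Let $f$ map a set $\mathcal D$ of inputs to a $p$-dimensional normed space. Suppose that $\|f(B)-f(B')\|\le\alpha$ whenever $B,B'\in\mathcal D$ and $d_H(B,B')\le t$, where $t\ge C(p+\ell)/\epsilon$. Some $(\epsilon,\delta)$-private algorithm returns, on each $A\in\mathcal D$, a point within $2\alpha$ of $f(A)$ with probability $1-\beta$. If $\alpha=0$, then $t\ge C\ell/\epsilon$ suffices.*

*Proof.* Let $h=\lfloor t/2\rfloor$ and $q_A(z)=\min\{d_H(A,B):B\in\mathcal D,\ \|f(B)-z\|\le\alpha\}$. Normalize Lebesgue measure so that balls of radius $\alpha$ have measure one. If $\alpha=0$, use counting measure and read $p=0$ below.

Let $m_A$ have density $e^{-\epsilon q_A(z)/2}\mathbf 1[q_A(z)\le h]$, together with an atom of mass $m_\perp=e^{-\epsilon h/4}$ that stands for failure. The algorithm samples from $m_A$, normalized.

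If some $B_0\in\mathcal D$ is within $h$ rows of $A$, the density is supported within $2\alpha$ of $f(B_0)$. Otherwise it vanishes. Its support therefore has measure at most $2^p$. For $A\in\mathcal D$, take $B_0=A$. The density then has mass at least one, so failure has probability at most $m_\perp\le\beta$.

The score $q_A(z)$ has sensitivity one. The points with $q_A(z)=h$ have mass at most $\delta'm_\perp$, where $\delta'=2^pe^{-\epsilon h/4}\le\delta/3$. Hence $m_A(\mathcal O)\le e^{\epsilon/2}m_{A'}(\mathcal O)+\delta'm_\perp$ for neighbors $A,A'$. In particular, the total masses differ by a factor of at most $e^{\epsilon/2}+\delta'$. Normalizing gives $(\epsilon,3\delta')$-privacy. ∎

**Relative perturbations.** The function $\operatorname{dist}(M,M')=\|\log(M^{-1/2}M'M^{-1/2})\|_F$ is a metric on positive definite matrices (Bhatia, 2007, Chapter 6). At distance $\gamma$, corresponding eigenvalues differ by a factor of at most $e^\gamma$.

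Every row $a$ of $B\in\mathcal C$ satisfies $a^\top(B^\top B)^{-1}a\le2d/n$. Deleting $j\le n/(4d)$ rows therefore moves $B^\top B$ by distance at most $4jd/n$. Passing through the common rows, we get
$$\operatorname{dist}(B^\top B,B'^\top B')\le8jd/n\qquad\text{if }B,B'\in\mathcal C\text{ and }d_H(B,B')\le j\le n/(4d).\tag{7}$$

**Lemma 6.** *Let $M=V\Sigma^2V^\top$ and $M'=V'\Sigma'^2V'^\top$ be within distance $\gamma\le\kappa/8$ of $B^\top B$ for some $B\in\mathcal C$. Let $P,P'$ be their top-$k$ projectors. Define*
$$f(a)=\sqrt n\,\Sigma^{-1}V^\top a,\qquad f'(a)=\sqrt n\,\Sigma'^{-1}V'^\top a,\qquad T=\Sigma V^\top V'\Sigma'^{-1},$$
*so that $f'(a)=T^\top f(a)$.*

*(i) For either block and all $a,b$,*
$$|\langle f'(a)^\pm,f'(b)^\pm\rangle-\langle f(a)^\pm,f(b)^\pm\rangle|\le O(\gamma/\kappa)\,\|f(a)\|\,\|f(b)\|.$$

*(ii) If $M'-M=\sum_sc_sa_sa_s^\top$, then*
$$\|P-P'\|_F\le\frac{4\sqrt r}{\kappa n}\sum_s|c_s|\,\|f(a_s)^-\|\,\|f'(a_s)^+\|.$$

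*Proof.* Put $W=V^\top V'$ and $E=\Sigma^{-1}V^\top(M'-M)V'\Sigma'^{-1}=T^{-\top}-T$. The singular values of $T$ are $e^{x_i/2}$ with $\|x\|_2\le2\gamma$. Hence $\|E\|_F$ and $\|TT^\top-I\|_2$ are $O(\gamma)$.

With $\rho=\sigma_i/\sigma'_j$, we have $E_{ij}=(\rho^{-1}-\rho)W_{ij}$ and $T_{ij}=\rho W_{ij}$. If exactly one of $i,j$ is at most $k$, then
$$\min\{\rho^2,\rho^{-2}\}\le re^{2\gamma}\le\min\{2r,\ 1-\kappa/2\}.$$
For these entries, $|T_{ij}|\le2|E_{ij}|/\kappa$ and $|W_{ij}|\le2\sqrt{2r}\,|E_{ij}|/\kappa$.

Let $J$ be the coordinate projector onto either block. Then
$$\|TJT^\top-J\|_2\le\|TJ-JT\|_2\|T\|_2+\|TT^\top-I\|_2=O(\gamma/\kappa),$$
which is (i). For (ii), use $\|P-P'\|_F^2=2\sum_{i>k\ge j}W_{ij}^2$ and $E=\frac1n\sum_sc_sf(a_s)f'(a_s)^\top$. ∎

## B Algorithm Analysis

The hypothesis of Theorem 2, with a large enough constant, gives
$$td^2/(\kappa n)\le c.\tag{8}$$

### B.1 Privacy Analysis

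**Lemma 7.** *If $A,A'$ are neighbors and $D(A)<t$, the top-$k$ projectors of $M(A)$ and $M(A')$ differ by $O(\sqrt{rdk}/(\kappa n))$ in Frobenius norm.*

*Proof.* Choose $B\in\mathcal C$ with $d_H(A,B)<t$. Rows common to $A$, $A'$ and $B$ have weight one in both inputs. Fewer than $t$ other rows are common to $A$ and $A'$, and each changes weight by at most $1/t$. Counting the replaced row as well,
$$M(A')-M(A)=\sum_sc_sa_sa_s^\top\qquad\text{with}\qquad\sum_s|c_s|\le3 .$$

A row $a$ of positive weight in either input is a row of some $B_a\in\mathcal C$ with $d_H(B_a,B)\le3t$. By (7), $a^\top(B^\top B)^{-1}a\le4d/n$. Both $M(A)$ and $M(A')$ arise from $B^\top B$ by changing at most $t$ terms, so both are within distance $O(td/n)$ of it.

Apply Lemma 6(i) to $B_a^\top B_a$ and either of these two matrices. By (8), the coordinates of $a$ relative to $M(A)$ or $M(A')$ have squared length $O(k)$ in the top block and $O(d)$ in the other. Lemma 6(ii) finishes the proof. ∎

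Next we check that $\mathcal C_Y$ satisfies the hypothesis of Lemma 5 for every $Y$. Suppose that $B,B'\in\mathcal C_Y$ differ in at most $t$ rows and $\sin\phi=\|P(B)-P(B')\|_2>\alpha$. Adding (5) for $B$ and for $B'$ gives
$$\langle b'b'^\top-bb^\top,\ P(B')-P(B)\rangle<2\sin^2\phi .$$
The left side equals $2\sin^2\phi$, a contradiction.

Now fix neighbors $A,A'$. If $D(A),D(A')\ge t$, both runs stop at step 1 except with probability $\delta$. Otherwise, Lemmas 7 and 5 make each of steps 1–3 $(\epsilon/3,\delta/3)$-indistinguishable on this pair. Algorithm 1 is therefore $(\epsilon,\delta)$-private.

### B.2 Utility Analysis

The next lemma is the source of the improvement over (1).

**Lemma 8 (Rigidity).** *Assume (8) and $\eta\le c/d^2$. For each $B\in\mathcal C$ there are sets $K_1,K_2$ with the following properties. Each is the symmetric convex hull of $n$ vectors, of length at most $23\eta\sqrt{rdk}$ for $K_1$ and $23\chi\eta\sqrt{dk/r}$ for $K_2$. If $B'\in\mathcal C$ and $d_H(B,B')\le t$, then $P=P(B)$ and $P'=P(B')$ satisfy*
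$$Pa'\in K_1\ \text{ for all unit }a'\in\ker P',\qquad(I-P)b'\in K_2\ \text{ for all unit }b'\in\operatorname{range}P'.$$
*In particular, $\|P-P'\|_2\le23\eta\sqrt{rdk}$.*

*Proof.* Fix SVDs that witness membership in $\mathcal C$, and write $F=H+S$ and $F'=H'+S'$. Let $\mathcal I$ be the set of common rows with $\|s_i\|_1,\|s'_i\|_1\le1/20$. By (3) and Markov's inequality, at most $t+80d\eta n\le n/(4d)$ rows lie outside $\mathcal I$.

Let $i,j\in\mathcal I$. By (7), (8) and Lemma 6(i), $\langle f_i^\pm,f_j^\pm\rangle$ and $\langle f_i'^\pm,f_j'^\pm\rangle$ differ by at most $1/2$. By (4), they are within $1/8$ of the integers $\langle h_i^\pm,h_j^\pm\rangle$ and $\langle h_i'^\pm,h_j'^\pm\rangle$. These two integers must be equal.

Families of vectors with equal Gram matrices differ by an orthogonal map. Hence $H'_{\mathcal I}=H_{\mathcal I}O$ for a block-diagonal orthogonal matrix $O$. Since $F'_{\mathcal I}=F_{\mathcal I}T$,
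$$F_{\mathcal I}(T-O)=S'_{\mathcal I}-S_{\mathcal I}O .$$

Let $x$ be a unit vector supported on one block, of size $m\in\{k,d-k\}$, and put $z=(T-O)x$. Both $x$ and $Ox$ have $\ell_1$ norm at most $\sqrt m$, so (3) gives $\|F_{\mathcal I}z\|_1\le4\eta n\sqrt m$.

The identity $Fz=\frac1nFF^\top Fz$ gives $\|Fz\|_\infty\le\frac{2d}n\|Fz\|_1$. The rows outside $\mathcal I$ therefore carry at most half of $\|Fz\|_1$, and
$$z=\frac1n\sum_i(Fz)_if_i\ \in\ 8\eta\sqrt m\,\operatorname{absconv}\{f_i\}.\tag{9}$$
On the block opposite to $x$, the vector $z$ coincides with $Tx$.

Write $T_{+-}$ and $T_{-+}$ for the off-diagonal blocks of $T$. For $a'=V'_{>k}x$ and $b'=V'_kx$, respectively,
$$Pa'=V_k\Sigma_k^{-1}T_{+-}\Sigma'_{>k}x,\qquad(I-P)b'=V_{>k}\Sigma_{>k}^{-1}T_{-+}\Sigma'_kx .$$
Since $\sigma'_j\le2\sigma_j$, (9) shows that we may take
$$K_1=16\eta\sqrt d\,\sigma_{k+1}\operatorname{absconv}\{V_k\Sigma_k^{-1}f_i^+\},\qquad K_2=16\eta\sqrt k\,\sigma_1\operatorname{absconv}\{V_{>k}\Sigma_{>k}^{-1}f_i^-\}.$$
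The length bounds follow from $\|f_i^+\|^2\le2k$ and $\|f_i^-\|^2\le2d$. ∎

Define
$$\alpha_1^2=C\varsigma^2(d+\ell),\qquad\alpha_2^2=C\varsigma\chi\eta\sqrt{dk\log(2n)/r}+C\varsigma^2\ell,\qquad\alpha_3=23\eta\sqrt{rdk}.$$
If $\eta>d\tau$, set $\alpha=\alpha_1$. Otherwise $\eta\le c/d^2$, and we set $\alpha=\min\{\alpha_1,\alpha_2,\alpha_3\}$.

**Lemma 9.** *If $A\in\mathcal C$ and $Y=P(A)+\varsigma G$, then $A\in\mathcal C_Y$ with probability $1-\beta/3$.*

*Proof.* Consider a principal pair in (5), and write $P=P(A)$ and $b'=b\cos\phi+a\sin\phi$ with $a$ a unit vector in $\ker P$. The left side of (5) is at most
$$\varsigma\sin\phi\,|a^\top(G+G^\top)b|+2\varsigma\sin^2\phi\,\|G\|_2 .$$
With probability $1-\beta/6$ we have $\|G\|_2=O(\sqrt{d+\ell})$, and then $\varsigma\|G\|_2\le1/4$. Since $\sin\phi>\alpha$, it suffices to show that $\varsigma|a^\top(G+G^\top)b|\le\alpha/2$ for all pairs that occur.

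For $\alpha=\alpha_1$, this follows from the bound on $\|G\|_2$. For $\alpha=\alpha_3$, Lemma 8 shows that no pair occurs.

For $\alpha=\alpha_2$, Lemma 8 gives $a\sin\phi=(I-P)b'\in K_2$. The vector $a'=(b-b'\cos\phi)/\sin\phi$ is a unit vector in $\ker P'$, so also $b\sin\phi=Pa'\in K_1$. Thus $a\in\alpha^{-1}K_2$ and $b\in\alpha^{-1}K_1$, and these sets depend only on $A$. By (6), with probability $1-\beta/6$ all such pairs satisfy
$$\varsigma|a^\top(G+G^\top)b|=O\Big(\frac{\varsigma\chi\eta}{\alpha}\sqrt{dk\log(2n)/r}+\varsigma\sqrt\ell\Big)\le\alpha/2.\qquad∎$$

*Proof of Theorem 2.* For $A\in\mathcal C$ we have $D(A)=0$ and $M(A)=A^\top A$. With probability $1-\beta$, step 1 continues, $A$ passes, and Lemma 5 (with $p=d^2$) returns a matrix within $2\alpha$ of $P(A)$. The error is then at most $16\alpha^2$. Moreover,
$$\alpha_1^2=\widetilde O(rd^2k\tau^2),\qquad\alpha_2^2=\widetilde O\big(dk(\chi\eta\tau+r\tau^2)\big),\qquad\alpha_3^2=O(rdk\eta^2).$$
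If $\eta>d\tau$, the first term in the theorem is the smallest. If $\eta\le\tau$, the third is. In the remaining range, $r\tau^2\le\chi\eta\tau$. This proves the bound.

For $\eta=0$, take $t=\lceil C\ell/\epsilon\rceil$, so that the weaker hypothesis on $n$ gives (8). By Lemma 8, Lemma 5 applies directly to $\mathcal D=\mathcal C$ with $\alpha=0$. ∎

## C Polynomial-time refinement

Constants in this section may depend on $c_0$. We split the privacy budget and the failure probability evenly among the stages.

### C.1 A private proximal point method

Consider a loss $\mathcal L(w)=\operatorname{avg}_s|\langle x_s,w\rangle-h_s|$ on $\mathbb R^p$ with at most $n^2$ terms. Assume that $\|x_s\|^2\le p$ on every input, and that replacing a row changes at most a $2/n$ fraction of the terms. Let $\Omega=\operatorname{avg}_sx_sx_s^\top$ and
$$\|e\|_*=\max\Big\{\|e\|,\ \max_s|\langle x_s,e\rangle|,\ \max_s|\langle\Omega^{-1}x_s,e\rangle|\Big\}.$$

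**Lemma 10.** *Let $J=O(\log n)$ and $n\ge\widetilde\Omega(p/\epsilon)$. Given public $\widetilde w_0$ and $E$, an $(\epsilon,\delta)$-private algorithm solves $J$ convex quadratic programs and has the following guarantee. If $\|\Omega^{-1}\|_2=O(1)$ and $\|\widetilde w_0-w_0\|_*\le E$, then with probability $1-\beta$ its output is within $2^{-J}E$ of a point $w$ satisfying*
$$\mathcal L(w)\le3\mathcal L(w_0),\qquad\|w-w_0\|^2=O\big(JE\,\mathcal L(w_0)\big).$$

*Proof.* For $0\le j<J$, let $E_j=2^{-j}E$ and $\Lambda_j=1/(4JE_j)$. Compute
$$w_{j+1}=\arg\min_w\ \mathcal L(w)+\Lambda_j\|w-\widetilde w_j\|^2,$$
and release a noisy copy $\widetilde w_{j+1}$ by the Gaussian mechanism with budget $(\epsilon/J,\delta/J)$. Return $\widetilde w_J$.

The difference of two neighboring losses is $(4\sqrt p/n)$-Lipschitz. By strong convexity, the sensitivity of $w_{j+1}$ is at most $8JE_j\sqrt p/n$. The noise therefore has $\|\cdot\|_*$-norm $\widetilde O(p/(\epsilon n))E_j\le E_j/2$ in all rounds, with probability $1-\beta$.

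Put $z=w_{j+1}-w_j$, $e=\widetilde w_j-w_j$ and $\mathcal L_j=\mathcal L(w_j)$. Comparing the objective at $w_{j+1}$ and at $w_j$ gives $\mathcal L_{j+1}+\Lambda_j\|z\|^2\le\mathcal L_j+2\Lambda_j\langle z,e\rangle$. Also,
$$\langle z,e\rangle=\operatorname{avg}_s\langle x_s,z\rangle\langle\Omega^{-1}x_s,e\rangle\le E_j(\mathcal L_j+\mathcal L_{j+1}).$$
Hence
$$\Big(1-\frac1{2J}\Big)\mathcal L_{j+1}+\Lambda_j\|z\|^2\le\Big(1+\frac1{2J}\Big)\mathcal L_j .$$
It follows that $\mathcal L_j\le3\mathcal L_0$ for all $j\le J$, and that $\|z\|^2\le18JE_j\mathcal L_0$. Summing the geometric series of step lengths proves the claim for $w=w_J$. ∎

### C.2 Proof of Theorem 3

**The first estimate.** We use the following result of Le et al. (2026, Appendix B.2). Under (2), their main algorithm, run with clipping radius $\widetilde\Theta(\sqrt{k/n})$ for $\widetilde\Theta(1/\kappa)$ iterations, achieves (1) with high probability. If (1) is below a suitable inverse polylogarithm, no row is clipped on the same event. Under our hypotheses, this gives $\widehat P=\widehat X\widehat X^\top$ with
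$$\|\widehat P-P(A)\|_2\le\theta=\widetilde O(d\sqrt k\,\tau),$$
where $\theta$ is public.

Let $y_i=\sqrt d\,a_i$ and $\Gamma=\frac1n\sum_iy_iy_i^\top$. The eigenvalues of $\Gamma$ are $\Theta(1)$. Every vector $y$ of the form $y_i$ or $\Gamma^{-1}y_i$ has coordinates $O(1)$ in the basis $V$.

Without clipping, their algorithm depends on $A$ only through $A^\top A$, and its noise is rotationally invariant. The law of its output projector is thus invariant under sign changes of the $v_j$. Hoeffding's inequality for vector-valued sums with random signs gives, for all these $y$ and with high probability,
$$\Big\|\sum_{j>k}\langle y,v_j\rangle\widehat Pv_j\Big\|=\widetilde O(\|\widehat PV_{>k}\|_F)=\widetilde O(\sqrt k\,\theta).\tag{10}$$
The clipped run agrees with the unclipped run with high probability, so it also satisfies (10).

Release $\widehat H=\widehat X^\top\Gamma\widehat X$ plus symmetric Gaussian noise. The sensitivity is $2d/n$, so the noise has spectral norm at most $\theta$ with high probability. Let $\Gamma_k=V_k^\top\Gamma V_k$ and
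$$w_0=V_k\Gamma_k^{-1}V_k^\top,\qquad\widetilde w_0=\widehat X\widehat H^{-1}\widehat X^\top .$$
With $Q=V_k^\top\widehat X$, we have $\widehat H=Q^\top\Gamma_kQ+O(\theta)$ and so $Q\widehat H^{-1}Q^\top=\Gamma_k^{-1}+O(\theta)$ in spectral norm. Together with (10) and $\|V_k^\top y\|=O(\sqrt k)$, this yields
$$|y^\top(\widetilde w_0-w_0)y'|=\widetilde O(k\theta)$$
for all vectors $y,y'$ as above. The matrix $\widetilde w_0-w_0$ has rank at most $2k$ and spectral norm $O(\theta)$, so its Frobenius norm is $O(\sqrt k\,\theta)$.

**Rounding and fitting.** Apply Lemma 10 with $p=d^2$ and features $x_{ij}=y_iy_j^\top$. Let the label $h_{ij}$ be the integer nearest to $y_i^\top\widetilde w_0y_j$. The operator $\Omega$ is $z\mapsto\Gamma z\Gamma$, so the preceding bounds allow $E=\widetilde O(k\theta)\le1/4$.

We have $\langle x_{ij},w_0\rangle=\langle f_i^+,f_j^+\rangle$. If this number is at distance less than $1/4$ from an integer, that integer is $h_{ij}$. Otherwise it is within $3/4$ of $h_{ij}$. Each term of $\mathcal L(w_0)$ is thus at most three times a distance to the integers. By (3) and (4), $\mathcal L(w_0)\le15k\eta$.

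Let $z=w-w_0$. Lemma 10 gives $\|z\|_F^2=\widetilde O(dk^{5/2}\eta\tau)$. Furthermore,
$$z=\operatorname{avg}_{i,j}\langle x_{ij},z\rangle\,\Gamma^{-1}y_iy_j^\top\Gamma^{-1},\qquad\operatorname{avg}_{i,j}|\langle x_{ij},z\rangle|\le4\mathcal L(w_0).$$
Hence $\|zV_k\|_2$ and $\|z^\top V_k\|_2$ are $O(k\eta\sqrt{dk})$.

**The output.** Let $\widetilde P$ be the top-$k$ projector of the symmetric part of the output of Lemma 10. If $\eta\le d\tau$, the hypothesis on $n$ makes $\|z\|_F$ smaller than any fixed constant. The Davis–Kahan theorem, in its residual form, then gives
$$\|\widetilde P-P(A)\|_2^2=\widetilde O\big(\min\{dk^{5/2}\eta\tau,\ dk^3\eta^2\}\big)+O(4^{-J}).$$
Return $\widetilde P$ if $\|\widetilde P-\widehat P\|_2\le2\theta$, and $\widehat P$ otherwise. The result is within $3\min\{\theta,\|\widetilde P-P(A)\|_2\}$ of $P(A)$. Since $r\ge c_0^2$, we have $\theta^2=\widetilde O(\Psi)$ when $\eta>d\tau$. Taking $J=\Theta(\log n)$ proves the bound in both cases.

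**Rank one.** For $k=1$, use instead $p=d$, $x_i=y_i$, $w_0=v_1/\sqrt{\Gamma_1}$ and $\widetilde w_0=\widehat X/\sqrt{|\widehat H|}$, with the sign of $v_1$ chosen to agree with $\widehat X$. Obtain the labels by rounding $\langle y_i,\widetilde w_0\rangle$. Then (10) gives $E=\widetilde O(d\tau)$, and (3) gives $\mathcal L(w_0)\le6\eta$.

Lemma 10 and the identity $z=\operatorname{avg}_i\langle y_i,z\rangle\Gamma^{-1}y_i$ show that $\|z\|^2=\widetilde O(\min\{d\eta\tau,\ d\eta^2\})$. Let $\widetilde P$ project onto the output vector, and finish as before. This requires only $n\ge\widetilde\Omega(d/(\epsilon\kappa))$, which follows from (2). ∎

## D Lower bound

Both constructions use a standard reconstruction argument. The decoder is that of Le et al. (2026).

**Lemma 11.** *Let $(A_\omega)_{\omega\in\{\pm1\}^m}$ be inputs such that flipping one bit changes at most $6/\epsilon$ rows. Suppose that $e^\top P(A_\omega)g_j=h\omega_j/\sqrt m$ for a unit vector $e$, orthonormal vectors $g_j$ and some $h>0$. Let $\mathcal G$ contain all but a $1/2000$ fraction of the strings. If $\delta\le10^{-5}\epsilon$, every $(\epsilon,\delta)$-private algorithm has error at least $h^2/1000$ with probability at least $1/2000$ on some $A_\omega$ with $\omega\in\mathcal G$.*

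*Proof.* Let $\omega$ be uniform, and decode $\widehat\omega_j=\operatorname{sign}(e^\top\widehat Pg_j)$. By group privacy, each bit is wrong with probability at least $(1-6e^6\delta/\epsilon)/(1+e^6)\ge1/500$. The fraction $X$ of wrong bits is therefore at least $1/1000$ with probability at least $1/1000$. Also,
$$\|\widehat P-P(A_\omega)\|_2^2\ge\|e^\top(\widehat P-P(A_\omega))\|^2\ge h^2X .$$
Discard the strings outside $\mathcal G$ and average. ∎

### D.1 Nearly flat singular vectors

*Proof of Theorem 1.* Let $p\le k$ and $q\le d-k$ be the largest such powers of two, so that $p\le q$. We first work in $\mathbb R^p\oplus\mathbb R^q$ and add the remaining columns at the end.

**Parameters.** Let $t=\lfloor1/\epsilon\rfloor$, $K=p(p+2)$ and $n_0=2NKq$, where $N$ is the least integer with $2n_0\ge\bar n$. Then $N\ge t$ and $n_0\le\bar n$. Put
$$\zeta_0=\frac{2t}{\kappa n_0},\qquad L=\sqrt{2\log(4000q)},\qquad\eta_0=c\eta .$$
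The hypothesis on $\bar n$ makes $\zeta_0p^2q^{3/2}$ smaller than any fixed constant. We use this repeatedly.

If $L\zeta_0\le\eta_0$, take $\zeta=\zeta_0$ and $m=\lfloor\min\{q,\ \eta_0/(r\zeta_0),\ \eta_0^2/(L\zeta_0)^2\}\rfloor\ge1$. Otherwise take $\zeta=\eta_0/L$ and $m=1$. In both cases,
$$rm\zeta\le\eta_0,\qquad L\sqrt m\,\zeta\le\eta_0,\qquad m\zeta^2\ge\tfrac12\min\{q\zeta_0^2,\ \eta_0\zeta_0/r,\ \eta_0^2/L^2\}.\tag{11}$$
Let $\gamma=2\zeta/\zeta_0\in(0,2]$. Then $t\gamma=\kappa n_0\zeta$, and $\gamma=2$ unless $m=1$.

Let $s_0=\zeta\sqrt{rpqm}$. We will choose an acute angle $\theta$ with $s=\sin\theta\in[s_0/4,\ 3s_0]$. Every such choice satisfies $s^2\le\eta_0$ and $(p+2)s^2\le1$.

**The target Gram matrix.** Let $x_1,\dots,x_q$ be the rows of a Hadamard matrix. Define the unit vectors
$$e=\mathbf 1/\sqrt p\in\mathbb R^p,\qquad g=\sum_{j\le m}\omega_jx_j/\sqrt{mq}\in\mathbb R^q .$$
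Let $Q_\omega$ rotate $e$ toward $g$ by the angle $\theta$ and fix the orthogonal complement of their span. We will arrange that
$$\frac{A_\omega^\top A_\omega}{n_0}=Q_\omega\begin{pmatrix}I&0\\0&rI\end{pmatrix}Q_\omega^\top=\begin{pmatrix}I-\kappa s^2ee^\top&\kappa s\cos\theta\;eg^\top\\ \kappa s\cos\theta\;ge^\top&rI+\kappa s^2gg^\top\end{pmatrix}.\tag{12}$$

**The rows.** Take a $p\times p$ Hadamard matrix with first row $\mathbf 1$. Stack two copies of it and, for each $l\le p$, one copy with column $l$ negated. This gives $K$ rows. Call the first row of each copy *long*, so that a $1/p$ fraction of the rows are long.

For parameters $a,\xi\in[0,1]$, replace the long row of the second copy by $a\mathbf 1$. Replace each long row $\mathbf 1-2e_l$ of a negated copy by $\mathbf 1-(2-\xi)e_l$. The resulting rows $u_1=\mathbf 1,u_2,\dots,u_K$ have entries in $[-1,1]$. They satisfy $|\langle u_i,\mathbf 1\rangle|\le2$ unless $i$ is long, and
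$$\sum_iu_iu_i^\top=K'I+(2\xi+a^2-1)\mathbf 1\mathbf 1^\top,\qquad K'=K-4\xi+\xi^2 .\tag{13}$$
The role of $\xi$ is to add variance in the direction $e$ by *shortening* entries.

Let $\mu=6rq\zeta$ and $\nu=6pL\sqrt m\,\zeta$, both at most $1/2$. Let $(\lambda_j)_{j\le q}$ be proportional to $1-\mu\mathbf 1[j\le m]$, and let $(\rho_i)_{i\le K}$ be proportional to $1-\nu\mathbf 1[i\text{ long}]$. Scale each sequence to have mean square one. By (11), both scaling factors are $1+O(\eta_0)$. Also $\lambda_1,\rho_1\in[1/2,1]$. Set
$$\xi=\frac{mt\gamma(2-\gamma)\lambda_1^2}{4Nq},\qquad\phi^2=\frac K{K'},\qquad a^2=1-\frac{\kappa s^2K'}p .$$
Since $\xi=0$ unless $m=1$, we have $\xi\le K\zeta\le1$ and $\phi=1+O(\zeta)$. Let $b_j=1$ for all $j$, except that $b_1^2=1+\kappa s^2/r\le1+\zeta$ when $m=1$.

The matrix $A_\omega$ is built in three steps.

1. For all $i\le K$, $j\le q$ and both signs, take $N$ copies of $(\phi\lambda_ju_i,\ \pm\sqrt r\,\rho_ib_jx_j)$.
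2. For each $j\le m$, take the first $t$ copies with $i=1$ and sign $-\omega_j$. Multiply their first block by $1-\gamma$.
3. If $m>1$, append $t$ copies of $(0,\ s\sqrt{\kappa n_0/t}\;g)$.

**Spectrum.** In the upper left block of the Gram matrix, step 2 removes $mt\gamma(2-\gamma)\phi^2\lambda_1^2\mathbf 1\mathbf 1^\top$. This cancels the contribution of $2\xi$ in (13) and leaves $n_0(I-\kappa s^2ee^\top)$.

The lower right block is $n_0(rI+\kappa s^2gg^\top)$. Its second term comes from $b_1$ if $m=1$, and from step 3 otherwise.

The upper right block vanishes after step 1. After step 2 it equals
$$t\gamma\,\phi\lambda_1\rho_1b_1\sqrt r\;\mathbf 1\sum_{j\le m}\omega_jx_j^\top=\kappa n_0s_0\,(\phi\lambda_1\rho_1b_1)\,eg^\top .$$
The factor in parentheses lies in $[1/4,2]$ and is continuous in $s$. By the intermediate value theorem, some $s\in[s_0/4,3s_0]$ makes this block equal to $\kappa n_0s\cos\theta\;eg^\top$. This proves (12).

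No scalar parameter depends on $\omega$, so flipping a bit changes at most $3t$ rows.

**Coherence.** Let $\mathcal G=\{\omega:\|g\|_\infty\le L/\sqrt q\}$. By Hoeffding's inequality, $\mathcal G$ misses at most a $1/2000$ fraction of the strings. Fix $\omega\in\mathcal G$ and take the SVD with $V=Q_\omega$. A row $(u,\sqrt r\,w)$ of $A_\omega$ gives a row of $\sqrt{n_0}\,U$ with blocks
$$u'=u+\big[(\cos\theta-1)\langle u,e\rangle+s\sqrt r\,\langle w,g\rangle\big]e,$$
$$w'=w+\big[(\cos\theta-1)\langle w,g\rangle-s\langle u,e\rangle/\sqrt r\,\big]g .$$

Consider a row of type $(i,j)$ from steps 1 and 2. It has $\|u\|_\infty,\|w\|_\infty\le2$ and $|\langle w,g\rangle|\le2\sqrt{q/m}\,\mathbf 1[j\le m]$. Also, $|\langle u,e\rangle|$ is always at most $2\sqrt p$, and it is at most $4/\sqrt p$ unless $i$ is long. Using $1-\cos\theta\le s^2$ and $s\le3s_0$,
$$\|u'\|_\infty\le\phi\lambda_j+\mu\mathbf 1[j\le m]+2s^2\le1+O(\eta_0),$$
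$$\|w'\|_\infty\le\rho_ib_j+\nu\mathbf 1[i\text{ long}]+12L\sqrt m\,\zeta+2Ls^2/\sqrt m\le1+O(\eta_0).$$
The second line uses (11) and $Ls^2/\sqrt m\le9(L\sqrt m\,\zeta)(pq\zeta)$.

A row from step 3 has $u=0$ and $w$ parallel to $g$, with $\|w\|^2\le18\zeta pqm$. Hence
$$\|u'\|_\infty^2\le162\,\zeta^3pq^4\le1,\qquad\|w'\|_\infty^2\le18\,\zeta pmL^2\le1 .$$

**The remaining columns.** Since $d-p-q<2q$ and $2q$ divides $n_0$, there is an $n_0\times(d-p-q)$ sign matrix with orthogonal columns. Multiply $d-k-q$ of its columns by $\sqrt r$, add a zero row for each row of step 3, and call the result $W$. Replace $A_\omega$ by
$$\frac1{2\sqrt{k+rd}}\begin{pmatrix}A_\omega&W\\A_\omega&-W\end{pmatrix}.$$
For every $\omega$, the rows now have length at most one. The Gram matrix has two eigenvalues, with ratio $r$ and multiplicities $k$ and $d-k$. The number of rows satisfies $\bar n\le n\le2n_0(1+\zeta)\le3\bar n$. For $\omega\in\mathcal G$ we obtain $n\|U\|_\infty^2\le1+O(\eta_0)\le1+\eta$, so $A_\omega\in\mathcal C(r,1,\eta)$.

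**Privacy and subspace error.** Flipping a bit now changes at most $6t$ rows. Lemma 11 applies with $g_j=x_j/\sqrt q$ and $h=s\cos\theta$, and gives error $\Omega(s_0^2)=\Omega(rpq\,m\zeta^2)$. The theorem follows from (11), since $p=\Theta(k)$, $q=\Theta(d)$ and $\zeta_0=\Theta(\tau)$. ∎

### D.2 Equal leverage scores

*Proof of Theorem 4.* Let $q=d-k$ and $t=\lfloor1/\epsilon\rfloor$. Denote the standard basis by $e_1,\dots,e_k,g_1,\dots,g_q$, and put $g=\sum_j\omega_jg_j/\sqrt q$. For a small angle $\theta$, let
$$M_\omega=n\begin{pmatrix}I-\kappa\tan^2\theta\;e_1e_1^\top&\kappa\tan\theta\;e_1g^\top\\ \kappa\tan\theta\;ge_1^\top&rI\end{pmatrix}.$$
Its eigenvalues are $n$ with multiplicity $k$, $rn$ with multiplicity $q-1$, and $n(r-\kappa\tan^2\theta)$. Its top eigenspace is spanned by $e_1\cos\theta+g\sin\theta$ and $e_2,\dots,e_k$. Call the corresponding projector $P_\omega$. We write $M_\omega$ as the Gram matrix of $n$ rows $z$, each with $\|P_\omega z\|^2=k$.

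**Rows that carry the bits.** For each $j$, take $t$ copies of $ue_1+\omega_j\sqrt{rq}\,g_j$, where $u\cos\theta+\sqrt r\sin\theta=\sqrt k$. They produce the off-diagonal block of $M_\omega$ if $tuq\sqrt r=\kappa n\tan\theta$.

For small $\theta$ we have $u\in[\sqrt k/2,\ 2\sqrt k]$. By continuity, there is a solution with $\tan\theta$ within a factor of two of $tq\sqrt{rk}/(\kappa n)$. In particular, $\tan^2\theta\le cr$.

**Rows that complete the tail.** Take $N$ copies of each vector $ae_l\pm bg_j$ with $2\le l\le k$ and $j\le q$. Choose $N$ so that their number $n_1=2N(k-1)q$ lies in $[n/8,n/4]$. Set
$$b^2=rq(n-tq)/n_1\le8rq,\qquad a^2=k-b^2\sin^2\theta/q>0 .$$
The lower right block is now $rnI$, and every row so far satisfies $\|P_\omega z\|^2=k$.

**Rows that complete the top.** The rows so far contribute at most $n/2$ to each of the first $k$ diagonal entries. The remainder $R$ of $M_\omega$ is therefore positive semidefinite. It is diagonal, supported on these $k$ coordinates, and independent of $\omega$.

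There are $n_2=n-n_1-tq\ge k$ rows left. With $D=\operatorname{diag}(\cos\theta,1,\dots,1)$,
$$\operatorname{tr}(DRD)=\operatorname{tr}(P_\omega R)=kn-k(n-n_2)=kn_2 .$$
Every symmetric matrix is orthogonally similar to one with constant diagonal. We can thus write $DRD=X^\top X$, where all $n_2$ rows of $X$ have squared length $k$. Append the rows of $XD^{-1}$, padded with zeros.

Every top-$k$ leverage score now equals $\|P_\omega z\|^2/n=k/n$. Rescale all the matrices by a common factor so that their rows have length at most one. Flipping a bit changes $t$ rows, and Lemma 11 with $h=\sin\theta\cos\theta$ gives error $\Omega(rd^2k\tau^2)$. ∎
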